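\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\signpow}[1]{\left\lceil #1\right\rfloor}

\title{Minimizing the Exact Homogeneous $\mathcal{L}_p$-Gain and Its Estimates\\ for Continuous Differentiators of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous homogeneous differentiators of any dimension $n\geq2$ and degree $d\in(-1,\frac1{n-1})$ are tuned by means of the homogeneous $\mathcal L_p$-gain from noise and disturbance to the error in the highest derivative. An optimal gain-scaling was known to exist for one upper estimate of this gain with $n=p=2$. We treat the exact gain. It is finite if and only if the differentiator is asymptotically stable and $p\geq p_0=\max\{1+d,\,1-(n-2)d\}$. In that case an optimal scaling exists, and for $d\neq0$ a minimum over all $n$ differentiator gains exists as well. For $p>p_0$, each member of a family of storage-function estimates, which contains the known one, has exactly one optimal scaling and no other local minimum. These estimates approach the exact optimum arbitrarily closely. Uniqueness does not pass to the exact gain: for $p=2$, all large $n\equiv1\pmod 4$ and all sufficiently small $d\neq0$, we construct differentiators with two separated globally optimal scalings.
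\end{abstract}

\section{Introduction}

Every real-time differentiator has to balance two sources of error. Large gains amplify measurement noise, and small gains let the unknown $n$-th derivative of the signal act on the estimate. For the linear high-gain differentiator, Vasiljevic and Khalil~\cite{VK} strike this balance by minimizing a bound on the peak error. The homogeneous differentiators of degree $d$~\cite{CZM,Moreno} connect the linear case $d=0$ with Levant's discontinuous differentiator~\cite{Levant} at $d=-1$. A performance measure that respects their dilation symmetry is the homogeneous $\mathcal L_p$-gain of Zhang, Moreno and Reger~\cite{ZMR}. It is finite for asymptotically stable continuous homogeneous systems when $p$ is large enough.

The work closest to ours is by Vo\ss, Moreno and Reger~\cite{VMR}. They take $n=p=2$ and gains $k_i=\alpha_iL^i$, and they bound the homogeneous gain from above with the Lyapunov function of~\cite{CZM}. Their main result~\cite[Thm.~2]{VMR} is that this estimate attains its minimum over $L>0$. They leave open whether the minimizer is unique and whether other local minima occur. They also name higher orders and less conservative storage functions as future work. Calmbach, Ruderman and Reger~\cite{CRR} evaluate the tuning experimentally.

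The aim of this article is to answer these questions and to pass from the estimate to the gain itself. We first determine exactly when the gain is finite. Whenever it is, we show that homogeneous storage functions certify it up to any tolerance and that an optimal scaling exists. For $p$ strictly above the finiteness threshold, the $p$-th power of each estimate in a natural family is convex in a power of $L$ and has a unique minimizer. This covers the estimate of~\cite{VMR} for all $d\in(-1,1)$.

Two further results separate the nonlinear differentiators from the linear one. For $d\neq0$ and $p$ at or above the threshold, the exact gain has a minimizer over the whole vector $(k_1,\dots,k_n)$, whereas the $\mathcal H_\infty$-norm of the linear differentiator has none. On the other hand, the $\mathcal H_\infty$-optimal scaling of a linear differentiator is unique, whereas in high dimension the exact homogeneous $\mathcal L_2$-gain can have two optimal scalings for arbitrarily small $d\neq0$.

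Section~\ref{sec:pre} collects definitions and two lemmas, and Section~\ref{sec:problem} formulates the tuning problem. The theorems and the example are in Section~\ref{sec:main}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
The letters $c,C$ denote positive constants that may change from line to line. Gradients are row vectors and $\signpow{s}^\beta=|s|^\beta\operatorname{sign}s$.

\subsection{Homogeneous Arbitrary Order Differentiator}
Let $n\geq2$ and $d\in(-1,\frac1{n-1})$. This is the range in which all weights $r_i=1-(n-i)d$, $i=1,\dots,n+1$, are positive. Let $e_i$ be the error in the estimate of the $(i-1)$-th derivative of a signal $f_0$ measured as $f_0-\nu$, and put $\delta=-f_0^{(n)}$. The error dynamics are~\cite{VMR}
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot e_i&=e_{i+1}-k_i\phi_i(e_1+\nu),\quad i<n,\\
\dot e_n&=\delta-k_n\phi_n(e_1+\nu),\qquad y=e_n,
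\end{aligned}
\end{equation}
where $\phi_i(\sigma)=\signpow{\sigma}^{r_{i+1}/r_1}$ and $k\in\R^n$. We write $\dot e=F_k(e,u)$ with $u=(\nu,\delta)$. A \emph{trajectory} is any solution for a locally bounded measurable input. Uniqueness of solutions is not assumed.

The dilation $\Delta_\kappa$, $\kappa>0$, multiplies $e_i,\nu,\delta$ by $\kappa^{r_i},\kappa^{r_1},\kappa^{r_{n+1}}$. A function has \emph{degree} $l$ if $\Delta_\kappa$ multiplies its value by $\kappa^l$. For fixed $q\geq1$ we use the homogeneous norms
\[
\|e\|^q=\sum_i|e_i|^{q/r_i},\qquad \|u\|^q=|\nu|^{q/r_1}+|\delta|^{q/r_{n+1}} .
\]
If $(e,u)$ is a trajectory, so is $t\mapsto\Delta_\kappa(e,u)(\kappa^dt)$.

We call $k$ \emph{stabilizing} if the origin of $\dot e=F_k(e,0)$ is globally asymptotically stable. Positive stabilizing gains exist for all $n$ and $d$ as above~\cite[Thm.~1]{Moreno}.

\begin{lem}[Homogeneous Lyapunov function~\cite{Rosier}]\label{lem:rosier}
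If $k$ is stabilizing, there is a continuous positive definite function $\varrho$ of degree one, smooth for $e\neq0$, with $\nabla\varrho(e)F_k(e,0)<0$ for $e\neq0$.
\end{lem}

\subsection{Homogeneous $\mathcal L_p$-Gain}
\begin{definition}[Exact gain, cf.~\cite{ZMR}]
For $1\leq p<\infty$, let $\gamma(k)\in[0,\infty]$ be the infimum of all $g\geq0$ such that
\begin{equation}\label{eq:gain}
\int_0^T|y|^p\dd t\leq g^p\int_0^T\|u\|^p\dd t
\end{equation}
for all $T$ and all trajectories on $[0,T]$ with $e(0)=0$.
\end{definition}

Let $\mathcal V$ be the set of continuous positive definite functions of degree $p-d$ that are $C^1$ away from the origin. If $V\in\mathcal V$ satisfies the dissipation inequality
\begin{equation}\label{eq:DI}
\nabla V(e)F_k(e,u)+|e_n|^p\leq g^p\|u\|^p\quad\forall e\neq0,\ \forall u,
\end{equation}
then $\gamma(k)\leq g$. To see this, integrate over the maximal intervals on which $e\neq0$. Each of them starts with $V=0$.

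The threshold for $p$ will be
\[
p_0=\max\{r_2,\dots,r_{n+1}\}=\max\{1+d,\,1-(n-2)d\}.
\]
For $e$ in a bounded set,
\begin{equation}\label{eq:growth}
|F_k(e,u)|+\sum_i|\phi_i(e_1+\nu)|\leq C(1+\|u\|^{p_0}).
\end{equation}
Since $\partial_iV$ has degree $p-r_{i+1}$, every $V\in\mathcal V$ is $C^1$ on $\R^n$ if $p>p_0$.

\subsection{The Innovation as an Input}
With the innovation $\sigma=e_1+\nu$, system~\eqref{eq:sys} reads
\begin{equation}\label{eq:lin}
\dot e=Ae+B\delta-\operatorname{diag}(k)\phi(\sigma),\qquad \nu=\sigma-e_1,
\end{equation}
where $(A,B)$ is the chain of $n$ integrators. Hence the trajectories are parametrized by $e(0)$ and by arbitrary locally bounded measurable $(\sigma,\delta)$. For fixed $(\sigma,\delta)$ they depend affinely on $e(0)$ and $k$.

\begin{lem}[Reachability and observability]\label{lem:reach}
(a) Every $x$ is reached from $0$ with $\int\|u\|^p\leq C\|x\|^{p-d}$. Thus, if $\gamma(k)<\infty$, every trajectory satisfies
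\begin{equation}\label{eq:bias}
\int_0^T|y|^p\leq\gamma(k)^p\Big(C\|e(0)\|^{p-d}+\int_0^T\|u\|^p\Big).
\end{equation}
(b) If $k_n\neq0$, every maximal solution with $u\equiv0$ satisfies $\int|y|^p\geq c\|e(0)\|^{p-d}$.
\end{lem}

\begin{proof}
Dilation multiplies all these quantities by $\kappa^{p-d}$, so it suffices to consider states of norm one. For (a), put $\sigma\equiv0$ and use controllability of $(A,B)$. For (b), the solutions starting on the unit sphere exist and are bounded on a common interval $[0,T]$. There they form a compact set by the Arzel\`a--Ascoli theorem. If $y\equiv0$ for one of them, the last equation of~\eqref{eq:sys} gives $e_1\equiv0$ and the others give $e\equiv0$, which is impossible.
\end{proof}

\section{Problem Statement}\label{sec:problem}
We wish to minimize $\gamma(k)$, both over all $k$ and along the curve $k_i=\alpha_iL^i$, $L>0$. On this curve we denote the exact gain by $\gamma_\alpha(L)$.

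\begin{ass}[Stabilizing gains]\label{ass:gains}
The vector $\alpha$ is stabilizing and $p\geq p_0$.
\end{ass}

With $z_i=L^{1-i}e_i$ and $f(z,\nu)=F_\alpha(z,(\nu,0))$ we have
\[
\dot z=Lf(z,\nu)+L^{1-n}B\delta,\qquad y=L^{n-1}z_n .
\]
Take $Lt$ as the new time and $L^{-n}\delta$ as the new disturbance. With $b=\frac n{1+d}-(n-1)=\frac{r_1}{r_{n+1}}>0$, this gives
\begin{equation}\label{eq:scaled}
\gamma_\alpha(L)^p=\sup\frac{\int|y|^p}{\int\big(L^{-q(n-1)}|\nu|^{\frac q{r_1}}+L^{qb}|\delta|^{\frac q{r_{n+1}}}\big)^{p/q}} .
\end{equation}
The supremum runs over the trajectories of~\eqref{eq:sys} with $k=\alpha$, $e(0)=0$ and nonzero input. This set does not depend on $L$.

To obtain estimates, fix $V\in\mathcal V$ and an exponent $\mu$, and insert $L^{\mu-1}V(z)$ in~\eqref{eq:DI}. With the worst sign of $\delta$, the left-hand side becomes
\begin{multline}\label{eq:J}
\mathcal J_L(z,u)=L^\mu\nabla V(z)f(z,\nu)+L^{\mu-n}|\partial_nV(z)\,\delta|\\
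+L^{p(n-1)}|z_n|^p .
\end{multline}
Therefore $\gamma_\alpha(L)\leq\hat\gamma_V(L)$, where
\[
\hat\gamma_V(L)^p=\sup_{z\neq0,\,u\neq0}\ \mathcal J_L(z,u)/\|u\|^p\leq\infty .
\]

\begin{ass}[Storage function]\label{ass:SF}
We have $p>p_0$, $0<\mu\leq\min\{n,\,p(n-1)\}$ and $V\in\mathcal V$. For at least one $L>0$,
\begin{equation}\label{eq:strict}
\mathcal J_L(z,0)<0\qquad\forall z\neq0 .
\end{equation}
\end{ass}

\begin{remark}[The known estimate]\label{rem:source}
The estimate of~\cite{VMR} is the case $n=p=q=\mu=2$ with $V(z)=\tilde aV_{\mathrm l}(z_1,z_2/\alpha_1)$, where $V_{\mathrm l}$ and $\tilde a$ are the Lyapunov function and the constant used there. The two assumptions of~\cite{VMR} imply ours, because $p_0<2$ for $n=2$.
\end{remark}

\section{Homogeneous $\mathcal L_p$-Gain of the Differentiator}\label{sec:main}
We begin with fixed gains, then optimize the scaling and the full gain vector, and finish with the example.

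\subsection{The Gain with Fixed Parameters}
Sufficiency in the next theorem follows the Lyapunov argument of~\cite{ZMR}. The step from finite gain to stability follows the reachability and detectability pattern of Hill and Moylan~\cite{HM}.

\begin{thm}[Finiteness]\label{thm:finite}
$\gamma(k)<\infty$ if and only if $k$ is stabilizing and $p\geq p_0$.
\end{thm}

\begin{proof}
Let $k$ be stabilizing, $p\geq p_0$ and $V=\varrho^{p-d}$. On $\|e\|=1$, the derivative $\nabla VF_k$ is uniformly negative for small $u$. By~\eqref{eq:growth} it is at most $C(1+\|u\|^p)$ for all $u$. Homogeneity gives $\nabla VF_k\leq-c\|e\|^p+C\|u\|^p$. Hence
\begin{equation}\label{eq:state}
\int_0^T\|e\|^p\leq C\int_0^T\|u\|^p\quad\text{if }e(0)=0,
\end{equation}
and $\gamma(k)<\infty$. For the converse, assume $\gamma(k)<\infty$.

\emph{Step 1: $k_n\neq0$.} Suppose $k_n=0$. Put $k_0=1$ and $\phi_0(\sigma)=\sigma$, and let $j<n$ be the largest index with $k_j\neq0$. Define a periodic trajectory by $\nu=0$, $e_1=2+\sin\omega t$, $e_{i+1}=\dot e_i+k_i\phi_i(e_1)$ and $\delta=\dot y$. Then
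\[
y=\sum_{i=0}^jk_i\frac{\mathrm d^{n-1-i}}{\mathrm dt^{n-1-i}}\phi_i(e_1).
\]
As $\omega\to0$, the mean of $|y|^p$ is at least $c\,\omega^{p(n-1-j)}$, and the mean of $\|u\|^p$ is $O(\omega^{p(n-j)/(1+d)})$. The second exponent exceeds the first by $p\,r_{j+1}/r_{n+1}>0$. This contradicts~\eqref{eq:bias}.

\emph{Step 2: stability.} Consider a maximal solution on $[0,T_*)$ with $u\equiv0$. Lemma~\ref{lem:reach} yields
\[
c\|e(t)\|^{p-d}\leq\int_t^{T_*}|y|^p\leq C\|e(0)\|^{p-d}.
\]
So $T_*=\infty$, the origin is stable, and $e(t)\to0$.

\emph{Step 3: $k_1\neq0$.} Otherwise the $i$-th component of $F_k(e,0)$ is independent of $e_i$ for each $i$. Then $\int_{\R^n}\nabla\psi\,F_k(e,0)\dd e=0$ for all compactly supported $C^1$ functions $\psi$. For $\psi=\max\{1-\varrho^N,0\}^2$ with large $N$, this integral is positive, a contradiction.

\emph{Step 4: $p\geq p_0$.} Suppose $p<p_0$. Then $d\neq0$, and $p_0=r_{j+1}$ for exactly one $j$, which is $1$ or $n$. So $k_j\neq0$. Starting from $0$, apply $\sigma=h^{r_1}$ and $\delta=0$ for the time $h^{-p_0}$. As $h\to\infty$, the state stays bounded, the final value of $e_j$ tends to $-k_j$, and $\int\|u\|^p=O(h^{p-p_0})\to0$. Continue with $u\equiv0$. By Lemma~\ref{lem:reach}(b), $\int|y|^p$ stays bounded away from zero, which contradicts~\eqref{eq:gain}.
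\end{proof}

In particular, the homogeneous $\mathcal L_2$-gain is infinite for all gains if $(n-2)d<-1$. At higher order one therefore has to admit $p\neq2$.

Next we show that storage functions cause no loss. The proof starts from the available storage of Willems~\cite{Willems} and ends with an average over dilations, an idea taken from~\cite{Rosier}. Smoothing of storage functions at the price of a slightly larger gain was studied by Rosier and Sontag~\cite{RS}. Here the non-Lipschitz dependence on the noise is handled through~\eqref{eq:lin}.

\begin{thm}[Storage functions are exact]\label{thm:converse}
Let $\gamma(k)<g<\infty$. Then there are $V\in\mathcal V$ and $c>0$ with
\begin{equation}\label{eq:conv}
\nabla VF_k+|e_n|^p-g^p\|u\|^p\leq-c(\|e\|^p+\|u\|^p)
\end{equation}
for all $e\neq0$ and all $u$. Moreover, $\gamma:\R^n\to[0,\infty]$ is continuous.
\end{thm}

\begin{proof}
\emph{Step 1: available storage.} Fix $\gamma(k)<g_0<g_1<g$. By Theorem~\ref{thm:finite} and~\eqref{eq:state}, there is $\varepsilon>0$ such that
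\[
\ell(e,u)=g_0^p\|u\|^p-|e_n|^p-2\varepsilon\|e\|^p
\]
has a nonnegative integral along each trajectory from $0$. Let $S(x)$ be the supremum of $-\int_0^T\ell$ over $T\geq0$ and all trajectories from $x$. Prefixing the trajectory of Lemma~\ref{lem:reach}(a) shows $0\leq S(x)\leq C\|x\|^{p-d}$. By~\eqref{eq:lin}, $S$ is a supremum of continuous functions, hence measurable. Concatenation gives
\begin{equation}\label{eq:S}
S(e(t))-S(e(0))\leq\int_0^t\ell(e,u).
\end{equation}

\emph{Step 2: smoothing.} Choose a row vector $K$ such that $A+BK$ has simple eigenvalues on the imaginary axis. Its flow preserves volume and a positive definite quadratic form. It therefore preserves some smooth, compactly supported probability density $\varphi$. Define the smooth function
\[
U(x)=\int S(x+\xi)\varphi(\xi)\dd\xi,
\]
which satisfies $0\leq U(x)\leq C(1+\|x\|^{p-d})$.

Let $e$ be a trajectory from $x$ with constant input $u$, and let $\dot\xi=(A+BK)\xi$. By~\eqref{eq:lin}, $e+\xi$ is a trajectory with the same $\sigma$ and with input $(\nu-\xi_1,\delta+K\xi)$. Apply~\eqref{eq:S} to it and average over $\xi(0)$ with density $\varphi$. By invariance of $\varphi$, the left-hand side becomes $U(e(t))-U(x)$. Dividing by $t$ and letting $t\to0$ gives
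\begin{align}
\nabla U(x)F_k(x,u)&\leq\int\ell(x+\xi,\nu-\xi_1,\delta+K\xi)\varphi(\xi)\dd\xi\nonumber\\
&\leq g_1^p\|u\|^p-|x_n|^p-\varepsilon\|x\|^p+C.\label{eq:U}
\end{align}
The last step holds because $\ell$ is continuous of degree $p$, so a bounded shift changes it by $o(\|x\|^p+\|u\|^p)$ at infinity.

\emph{Step 3: homogenization.} The function $U_\kappa(x)=\kappa^{d-p}U(\Delta_\kappa x)$ satisfies~\eqref{eq:U} with $C\kappa^{-p}$ in place of $C$. It is bounded on $\{\varrho=1\}$, uniformly in $\kappa\geq1$. For $M>1$ put
\[
V(x)=\frac1{\ln M}\int_{M/\varrho(x)}^{M^2/\varrho(x)}U_\kappa(x)\frac{\mathrm d\kappa}\kappa,\qquad V(0)=0 .
\]
Then $V$ is nonnegative, has degree $p-d$ and is smooth for $x\neq0$. On $\{\varrho=1\}$, the moving limits contribute $(U_M-U_{M^2})\nabla\varrho\,F_k/\ln M$ to $\nabla VF_k$. By~\eqref{eq:growth},
\[
\nabla VF_k+|x_n|^p\leq g_1^p\|u\|^p-\varepsilon\|x\|^p+\frac C{M^p}+C\frac{1+\|u\|^p}{\ln M}.
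\]
For large $M$ this is~\eqref{eq:conv} on $\{\varrho=1\}$, and homogeneity extends it. A zero $x\neq0$ of $V$ would have $\nabla V(x)=0$, contrary to~\eqref{eq:conv} with $u=0$. So $V\in\mathcal V$.

\emph{Step 4: continuity.} Replacing $k$ by $k'$ changes $\nabla VF_k$ by at most $C|k-k'|(\|e\|^p+\|u\|^p)$. So~\eqref{eq:conv} implies $\gamma(k')\leq g$ for $k'$ near $k$, and $\gamma$ is upper semicontinuous. For fixed $(T,\sigma,\delta)$, both sides of~\eqref{eq:gain} are continuous in $k$. So each set $\{\gamma\leq g\}$ is closed, and $\gamma$ is lower semicontinuous.
\end{proof}

\subsection{Minimization over the Gain-Scaling}

\begin{thm}[Optimal gain-scaling]\label{thm:scaling}
Let Assumption~\ref{ass:gains} hold.

(a) The exact gain $\gamma_\alpha$ attains its minimum on $(0,\infty)$.

(b) Under Assumption~\ref{ass:SF}, $\hat\gamma_V^p$ is a convex function of $L^\mu$ and has exactly one minimizer $L_V^*$. Where it is finite, $\hat\gamma_V$ is strictly decreasing for $L\leq L^*_V$ and strictly increasing for $L\geq L_V^*$.

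(c) Fix $p$ and $\mu$ as in Assumption~\ref{ass:SF}. For every $\varepsilon>0$ there is a $V$ satisfying that assumption with
\[
\gamma_\alpha(L_V^*)\leq\hat\gamma_V(L_V^*)\leq\min_{L>0}\gamma_\alpha(L)+\varepsilon .
\]
\end{thm}

\begin{proof}
(a) By~\eqref{eq:scaled}, $L^{1-n}\gamma_\alpha(L)$ is nonincreasing and $L^b\gamma_\alpha(L)$ is nondecreasing. So $\gamma_\alpha$ is finite and continuous. Let $\gamma_\nu$ and $\gamma_\delta$ be the gains at $L=1$ from the noise alone and from the disturbance alone. Both are positive, since the constant inputs $(1,0)$ and $(0,1)$ give $\dot y(0)=-\alpha_n\neq0$ and $\dot y(0)=1$. Now~\eqref{eq:scaled} yields
\begin{equation}\label{eq:coercive}
\gamma_\alpha(L)\geq\max\{\gamma_\nu L^{n-1},\,\gamma_\delta L^{-b}\},
\end{equation}
so the minimum is attained.

(b) With $\lambda=L^\mu$, \eqref{eq:J} has the form
\begin{equation}\label{eq:pieces}
\mathcal J_L=J_1(z,\nu)\lambda+J_2(z,\delta)\lambda^{1-\frac n\mu}+J_3(z)\lambda^{\frac{p(n-1)}\mu},
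\end{equation}
where $J_2,J_3\geq0$. The second exponent is at most $0$ and the third is at least $1$. Thus~\eqref{eq:pieces} is convex in $\lambda$, and $\hat\gamma_V^p$ is convex and lower semicontinuous in $\lambda$.

Since $p>p_0$, the function $\mathcal J_L$ is continuous of degree $p$ in $(z,u)$, and we may admit $z=0$ in the supremum. If~\eqref{eq:strict} holds at $L$, then $\mathcal J_L$ is negative near $u=0$ on the unit sphere of $(z,u)$. In that case the supremum, which is positive by~\eqref{eq:coercive}, is finite and attained. So $\hat\gamma_V$ is finite somewhere, and by~\eqref{eq:coercive} it has a minimizer.

Suppose there are two. Then $\hat\gamma_V$ equals a constant $g>0$ on an interval $[\lambda_1,\lambda_2]$. Fix an interior point $\lambda_0$. We claim that~\eqref{eq:strict} holds there. If $\mu=p(n-1)$, that condition does not depend on $L$. If $\mu<p(n-1)$, it follows from $J_1(z,0)<0$ and from $\mathcal J_L(z,0)\leq0$ at $\lambda_2$, which holds because the estimate is finite there.

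Hence some $(z,u)$ with $u\neq0$ has $\mathcal J_L(z,u)=g^p\|u\|^p$ at $\lambda_0$. For this point the convex function~\eqref{eq:pieces} has an interior maximum on $[\lambda_1,\lambda_2]$, so it is a positive constant there. Distinct powers of $\lambda$ are linearly independent. Therefore $\mu=n$ and $J_2>0$, and the first and third terms of~\eqref{eq:pieces} cancel. From $J_2>0$ we get $\partial_nV(z)\neq0$ and $z\neq0$. The cancellation and~\eqref{eq:strict} then give $\nu\neq0$.

For \emph{every} $\lambda\in[\lambda_1,\lambda_2]$, the function
\[
s\mapsto\lambda J_1(z,\nu+s)-g^p\|(\nu+s,\delta)\|^p
\]
has a maximum at $s=0$. Its second term has a nonzero derivative there, since $\nu\neq0$. If $J_1(z,\cdot)$ is differentiable at $\nu$, the total derivative vanishes for at most one $\lambda$, a contradiction. Otherwise $d<0$ and $z_1+\nu=0$. Then $r_{n+1}/r_1<1$ is the smallest exponent among the $\phi_i$, and
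\[
J_1(z,\nu+s)-J_1(z,\nu)\sim-\alpha_n\partial_nV(z)\signpow{s}^{r_{n+1}/r_1}
\]
as $s\to0$. This also excludes a maximum. So the minimizer is unique, and strict monotonicity follows from convexity.

(c) Apply Theorem~\ref{thm:converse} at a minimizer $L^*$ of $\gamma_\alpha$ with $g=\gamma_\alpha(L^*)+\varepsilon$, and write the resulting storage function as $(L^*)^{\mu-1}V(z)$. Then~\eqref{eq:strict} holds at $L^*$ and $\hat\gamma_V(L^*)\leq g$.
\end{proof}

By Remark~\ref{rem:source}, the squared estimate of~\cite{VMR} is convex in $L^2$. Its only local minimum is the global one, as expected there on numerical grounds.

\subsection{Minimization over All Gains}
For $d\neq0$ the functions $\phi_i$ are linearly independent. Rapidly oscillating noise can then act on each equation of~\eqref{eq:sys} separately, much as a dither signal reshapes a nonlinearity~\cite{ZS}. This penalizes each large gain.

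\begin{thm}[Optimal gain vector]\label{thm:all}
(a) Let $d\neq0$ and $p\geq p_0$. For every finite $g$, the set $\{k\in\R^n:\gamma(k)\leq g\}$ is compact and consists of stabilizing gains. Hence $\gamma$ attains its minimum over $\R^n$, and over $[0,\infty)^n$, at a stabilizing gain vector.

(b) Let $d=0$ and $p=q=2$. Then no stabilizing $k$ is a local minimizer of $\gamma$.
\end{thm}

\begin{proof}
(a) By Theorems~\ref{thm:finite} and~\ref{thm:converse}, only boundedness has to be shown. The $\phi_i$ are odd and linearly independent on $[-1,1]$. So the convex hull of $\phi([-1,1])$ contains a cube $[-c_0,c_0]^n$ with $c_0>0$. By the chattering lemma~\cite{Warga}, each continuous $w:[0,T]\to[-c_0,c_0]^n$ is a weak limit of functions $\phi(\sigma_l)$ with $|\sigma_l|\leq1$. The corresponding solutions of~\eqref{eq:lin} converge uniformly to the solution of $\dot e=Ae+B\delta-\operatorname{diag}(k)w$, $e(0)=0$. Their noises satisfy $|\nu_l|\leq1+|e_1|+o(1)$.

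Let $\gamma(k)\leq g$. We use that the $p$-mean of $t$ over $[0,T]$ is at least $T/2$.

If $j<n$ and $k_j\neq0$, take $\delta=1$, $w_j=t^{n-j}/(k_j(n-j)!)$ and all other $w_i=0$. This is admissible up to the time $T$ with $T^{n-j}=c_0|k_j|(n-j)!$. It gives $e_1=\dots=e_j=0$ and $y=t$. The input norms are at most $2+o(1)$, so $T\leq4g$. This bounds $|k_j|$.

For $k_n$, take $\delta=0$, $w_n=-c_0\operatorname{sign}k_n$ and all other $w_i=0$, up to $T=(c_0|k_n|)^{-1/n}$. Then $y=c_0|k_n|t$ and $|e_1|\leq1$. Thus $(c_0|k_n|)^{1-1/n}\leq2^{1+1/r_1}g$.

(b) Put $g=\gamma(k)$. The test input $\sigma=0$, $\delta=1$ on $[0,2]$ gives $y=t$ and $\nu=-t^n/n!$, so
\[
g^2\geq\tfrac43\big(1+4^n/((2n+1)\,n!^2)\big)^{-1}.
\]
This exceeds $\frac12$ for $n=2$ and exceeds $1$ for $n\geq3$. Hence
\begin{equation}\label{eq:line}
g^2(1+\omega^{2n})>\omega^{2n-2}\qquad\forall\omega\in\R .
\end{equation}

Write $s^n+\sum_ik_is^{n-i}=k_n(1+s\Pi(s))$. The $n$ coefficients of $\Pi$ are local coordinates for $k$, and $y=(\Pi\delta-s^{n-1}\nu)/(1+s\Pi)$. Since $g$ is the $\mathcal H_\infty$-norm,
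\[
R(\omega,v)=g^2|1+\ii\omega v|^2-|v|^2-\omega^{2n-2}
\]
is nonnegative at $v=\Pi(\ii\omega)$. The polynomial $R(\omega,\Pi(\ii\omega))$ is even and has degree $2n$. So it has at most $n$ distinct real zeros $\omega_l$, placed symmetrically.

Half the gradient of $R$ in $v\in\mathbb C=\R^2$ is $v'=(g^2\omega^2-1)v-\ii g^2\omega$. If $v'=0$, then $g^2\omega^2\neq1$ and
\[
R=\frac{\omega^{2n-2}-g^2(1+\omega^{2n})}{g^2\omega^2-1}\neq0
\]
by~\eqref{eq:line}. So $v'\neq0$ at each $\omega_l$. These values are conjugate symmetric, and a real polynomial $\tilde\Pi$ of degree less than $n$ interpolates them at the points $\ii\omega_l$.

Replace $\Pi$ by $\Pi+\varepsilon\tilde\Pi$. The first variation of $R$ is $2|v'|^2>0$ at all its zeros. Hence, for small $\varepsilon>0$, the function $R/(1+\omega^{2n})$ is positive on the compact set $\R\cup\{\infty\}$. The perturbed gains are stabilizing and have $\gamma<g$.
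\end{proof}

Part (b) is included for contrast. It agrees with the familiar degeneration of $\mathcal H_\infty$ filters~\cite{NK} at the optimal level.

\subsection{An Example with Two Optimal Scalings}
Let $p=q=2$. For $d=0$, with the transfer functions $G_\nu,G_\delta$ at $L=1$,
\[
\gamma_\alpha(L)^2=\max_\omega\big(L^{2n-2}|G_\nu(\ii\omega)|^2+L^{-2}|G_\delta(\ii\omega)|^2\big).
\]
This is strictly convex in $L$, so the optimal scaling is unique. Together with Theorem~\ref{thm:scaling}(b) and (c), this suggests uniqueness for the exact gain in general. That is false.

\begin{thm}[Non-uniqueness]\label{thm:two}
Let $p=q=2$ and $n=4m+1$ with $m$ sufficiently large. There is $d_n>0$ such that for every $d$ with $0<|d|<d_n$ there are positive stabilizing gains $\alpha$ with the following property. The exact gain $\gamma_\alpha$ has a global minimizer in $(0,0.6)$ and another in $(0.6,\infty)$, and $L=0.6$ is not a minimizer.
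\end{thm}

The construction uses harmonic mixing, a known effect in physics~\cite{Marchesoni}: an odd nonlinearity produces a nonzero mean from two tones with frequencies $1$ and $2$, but not from either tone alone. We place a resonance at each tone and let a slow pole collect the mean. The gain is then small as soon as one of the tones is weakly excited, and for the two tones this happens at different scalings.

Let $\Lambda(\sigma)=\sigma\ln|\sigma|$ and let $\langle\cdot\rangle$ denote the mean over a period. For $a\in\mathbb C^2$ put
\[
\sigma_a(t)=2\re(a_1\ee^{\ii t}+a_2\ee^{2\ii t}),\qquad \RR(a)=\langle\Lambda(\sigma_a)\rangle .
\]

\begin{lem}[Harmonic mixing]\label{lem:mix}
We have $\RR(sa)=s\RR(a)$ for $s>0$. For $\omega=1,2$, the number $M_\omega=\sup_{a_\omega\neq0}|\RR(a)|/|a_\omega|$ is positive and finite.
\end{lem}

\begin{proof}
The first claim follows from $\langle\sigma_a\rangle=0$. Along a segment with direction $a'$, the derivative of $\RR$ is almost everywhere $\langle\sigma_{a'}\ln|\sigma_{a/|a|}|\rangle$. For $|a|=1$, the function $\ln|\sigma_a|$ is uniformly bounded above. Its mean is uniformly bounded below by Jensen's formula, applied to the quartic polynomial $\ee^{2\ii t}\sigma_a$ in $\ee^{\ii t}$. So $\RR$ is Lipschitz. As $\Lambda$ is odd, $\RR$ vanishes if $a_1=0$ or $a_2=0$. Thus $M_\omega<\infty$. Finally, by dominated convergence, the derivative of $\RR(1,s)$ at $s=0$ is $\langle2\cos2t\,\ln|2\cos t|\rangle=1$. So $\RR\not\equiv0$.
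\end{proof}

\emph{Proof of Theorem~\ref{thm:two}:}

\emph{Step 1: choice of the gains.} Fix $\hat a$ with $|\hat a_1|=1$ and $|\RR(\hat a)|\geq0.99M_1$. Put $\tau_0=M_1/(4M_2)$ and $\tau_1=\tau_0+10|\hat a_2|$. Fix any $m\geq5$ with $1.2^n\tau_0\geq10|\hat a_2|$. Let
\[
\lambda=|d|^{1/2},\qquad\eta=\lambda^{5/2},\qquad\tau\in[\tau_0,\tau_1].
\]
All limits are for $d\to0$ with $m$ fixed, and all are uniform in $\tau$. For $\omega=1,2$ write $\omega'=3-\omega$ and
\[
C_\omega=\ii\omega(2\ii\omega)^m(\omega'^2-\omega^2)^m,\qquad c_\omega=\frac{|C_1|}{C_\omega D_\omega^m}.
\]
Here $D_\omega>0$ is chosen such that $|c_1|=1$ and $|c_2|=\tau$. Let $\chi(s)=s^n+\sum_i\alpha_is^{n-i}$ have the simple roots
\[
-\eta,\qquad\pm\ii\omega-j\lambda D_\omega\quad(\omega=1,2;\ j=1,\dots,m).
\]
Then all $\alpha_i$ are positive and continuous in $\tau$.

\emph{Step 2: modal coordinates.} Consider~\eqref{eq:sys} with $k=\alpha$, and put $E(s)=\sum_ie_is^{n-i}$. With $\theta=|\sigma|^{d/r_1}$ we have $\phi_i(\sigma)=\sigma\theta^i$. Therefore
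\[
\dot E(s)=sE(s)+s^n\nu+\delta-\sigma\prod_{s'}(s-\theta s'),
\]
where $s'$ runs over the roots of $\chi$. For each root $s$ put $\xi_s=E(s)/\chi'(s)$. Partial fractions of $E/\chi$ give $e_1=\sum\xi_s$ and $y=-\chi(0)\sum\xi_s/s$. Moreover,
\begin{gather*}
\dot\xi_s=s\xi_s+\frac{s^n\nu+\delta}{\chi'(s)}+d\,sN_s(\sigma),\\
N_s(\sigma)=\sigma\frac{\theta-1}d\prod_{s'\neq s}\Big(1-\frac{(\theta-1)s'}{s-s'}\Big),\quad N_s(0)=0 .
\end{gather*}
We have $|s-s'|\geq c\lambda$ and $|\theta-1|\leq C\lambda^2\big|\ln|\sigma|\big|\max\{1,\theta\}$. Hence $N_s\to\Lambda$ locally uniformly, and $|N_s(\sigma)|\leq C(1+|\sigma|^{3/2})$.

Let $x_\omega\in\mathbb C^m$ collect the $\xi_s$ for $s=\ii\omega-j\lambda D_\omega$, and let $a_\omega$ be the sum of its entries. Put $\zeta=\xi_{-\eta}/d$. Then $X=(x_1,x_2,\zeta)$ is a real-linear coordinate system on $\R^n$, with Euclidean norm $|X|$. Define
\[
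h=m!|C_1|\lambda^m,\qquad\bar u=(\bar\nu,\bar\delta)=\frac uh,\qquad\bar y=\frac{\eta\,y}{d\,\chi(0)} .
\]
Let $J=\operatorname{diag}(1,\dots,m)$ and $\beta_j=m!/\prod_{l\neq j}(l-j)$, so that
\begin{equation}\label{eq:pf}
\sum_{j=1}^m\frac{\beta_j}{s+j}=\prod_{j=1}^m\frac j{s+j}.
\end{equation}

The symbol $\Err$ stands for any term that, for bounded $X$, is $O(1+|\bar u|^{3/2})$ and tends to zero locally uniformly in $(X,\bar u)$. Note that
\[
h/\chi'(\ii\omega-j\lambda D_\omega)=\lambda D_\omega\beta_jc_\omega(1+o(1)).
\]
Also $\chi'(-\eta)\to4^m$, $h/(d\eta)\to0$ and $\eta/d\to0$. Finally, $\sigma=\sigma_0+d\zeta+h\bar\nu$ with $\sigma_0=2\re(a_1+a_2)$. We obtain
\begin{equation}\label{eq:modal}
\begin{aligned}
\dot x_\omega&=\ii\omega x_\omega+\lambda D_\omega(-Jx_\omega+\beta w_\omega+\Err),\\
\dot\zeta&=-\eta\,(\zeta+\Lambda(\sigma_0)+\Err),\qquad\bar y=\zeta+\Err,
\end{aligned}
\end{equation}
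where $w_\omega=c_\omega(\ii\omega^n\bar\nu+\bar\delta)$.

Let $G(L)=\gamma_\alpha(L)\,\eta h/(|d|\chi(0))$. By the substitution behind~\eqref{eq:scaled}, $G(L)^2$ is the best constant in $\int\bar y^2\leq G^2\int\ell_L$, where
\[
\ell_L=h^{-2}\big(L^{2-2n}|h\bar\nu|^{2/r_1}+L^{2b}|h\bar\delta|^{2/r_{n+1}}\big).
\]
Since $d\ln h\to0$, we have $\ell_L\to\ell^0_L=L^{2-2n}\bar\nu^2+L^2\bar\delta^2$ locally uniformly in $(L,\bar u)$. For fixed $L$ we also have $\ell_L\geq c|\bar u|^{7/4}-C$.

\emph{Step 3: upper bound.} We claim that for fixed $L$ and $\omega$,
\begin{equation}\label{eq:upper}
G(L)\leq M_\omega W_\omega+o(1),
\end{equation}
where $W_\omega=|c_\omega|\max\{\omega^nL^{n-1},L^{-1}\}$. Observe that $|w_\omega|^2\leq W_\omega^2\ell_L^0$.

Fix $\varepsilon\in(0,1)$. The transfer function~\eqref{eq:pf} has $\mathcal H_\infty$-norm one. The strict bounded real lemma, applied to real and imaginary parts, gives a real matrix $P>0$ with
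\[
2\re x^*P(-Jx+\beta w)+\Big|\sum_jx_j\Big|^2\leq(1+\varepsilon)|w|^2-c|x|^2
\]
for all $x\in\mathbb C^m$ and $w\in\mathbb C$.

Let $\partial$ be the derivative along the rotation $X\mapsto(\ee^{\ii t}x_1,\ee^{2\ii t}x_2,\zeta)$. The continuous function $H=2\zeta(\Lambda(\sigma_0)-\RR(a))$ has zero mean on every orbit of this rotation. Hence there is a polynomial $\psi(X)$, independent of $d$, for which $|\partial\psi-H|$ is as small as we wish on $|X|=1$. Indeed, approximate $H$ by a polynomial, remove its orbit mean and integrate the remaining harmonics. Put
\[
U=\frac{\zeta^2}\eta+M_\omega^2\frac{x_\omega^*Px_\omega}{\lambda D_\omega}+\varepsilon\frac{x_{\omega'}^*Px_{\omega'}}{\lambda D_{\omega'}}+\psi .
\]
The quadratic terms are rotation invariant, $\dot\psi=\partial\psi+\Err$, and $-2\zeta^2-2\zeta\RR(a)\leq-\zeta^2+M_\omega^2|a_\omega|^2$. For a sufficiently accurate $\psi$, \eqref{eq:modal} therefore gives
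\begin{equation}\label{eq:Udot}
\dot U+(1-\varepsilon)\bar y^2\leq g^2\ell_L^0-c+\Err\quad\text{on }|X|=1,
\end{equation}
with $g^2=(1+\varepsilon)(M_\omega^2W_\omega^2+\varepsilon W_{\omega'}^2)$. The left-hand side is also $O(1+|\bar u|^{3/2})$.

It remains to make $U$ homogeneous. The generator $\Gamma$ of the dilation maps $E(s)$ to $E(s)-d\,sE'(s)$. It thus maps $\xi_s$ to
\[
\xi_s-d\,s\sum_{s'\neq s}\frac{\xi_s+\xi_{s'}}{s-s'} .
\]
So the $x$-components of $\Gamma X-X$ are $O(\lambda)|X|$, and its $\zeta$-component is $O(\eta)|X|$. For small $d$, each dilation orbit therefore crosses the sphere $|X|=1$ once and transversally, and $U>0$ on that sphere.

Let $N$ be the function of degree one that equals $1$ on the sphere, and put $V=N^{2-d}U(\Delta_{1/N}X)\in\mathcal V$. On the sphere,
\[
\dot V=\dot U+\big((2-d)U-\nabla U\,\Gamma X\big)\frac{X\cdot\dot X}{X\cdot\Gamma X}.
\]
The bracket is $O(1+|d|/\eta)=O(\lambda^{-1/2})$. Since rotation preserves $|X|$, we have $X\cdot\dot X=\lambda\,O(1+|\bar u|^{3/2})$. Hence $\dot V=\dot U+\Err$.

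For small $d$ it follows that $\dot V+(1-\varepsilon)\bar y^2\leq g^2\ell_L$ on the sphere for all $\bar u$. Outside a fixed ball of inputs this holds because $\frac74>\frac32$, and inside the ball it holds by~\eqref{eq:Udot}. All terms have degree two, so the inequality extends to all $X\neq0$. Letting $\varepsilon\to0$ proves~\eqref{eq:upper}. In particular, $\alpha$ is stabilizing by Theorem~\ref{thm:finite}.

\emph{Step 4: lower bound.} For each $\omega$, feed a sinusoid $2\re(v_\omega\ee^{\ii\omega t})$ into either $\bar\nu$ or $\bar\delta$. Choose $v_\omega$ such that the coefficient of $\ee^{\ii\omega t}$ in $w_\omega$ is $\hat a_\omega$. Start at $x_\omega=J^{-1}\beta\hat a_\omega$ and $\zeta=0$.

As long as $X$ stays in a fixed ball, variation of constants in~\eqref{eq:modal} gives
\[
x_\omega(t)=J^{-1}\beta\hat a_\omega\ee^{\ii\omega t}+o(1)
\]
uniformly in $t$, because the nonresonant harmonics contribute $O(\lambda)$. By~\eqref{eq:pf}, $\sum\beta_j/j=1$. Thus $\sigma_0=\sigma_{\hat a}+o(1)$ and $|\zeta|\leq\max|\Lambda(\sigma_{\hat a})|+o(1)$. A large enough ball is therefore never left.

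Integrating the equation for $\zeta$ shows that the long-time averages of $\bar y$ are $-\RR(\hat a)+o(1)$. By~\eqref{eq:bias},
\begin{equation}\label{eq:lower}
G(L)^2\langle\ell_L\rangle\geq(0.99M_1)^2-o(1)\quad\forall L>0,
\end{equation}
where the $o(1)$ does not depend on $L$. We use three choices of channels, with $\vartheta=|\hat a_2|^2/\tau^2$.
\begin{itemize}
\item Tone $1$ in $\bar\delta$ and tone $2$ in $\bar\nu$. For $L\in[0.6,1]$ we get $\langle\ell_L^0\rangle=2L^2(1+\vartheta(2L)^{-2n})\leq2.02L^2$.
\item Both tones in $\bar\nu$. Then $\langle\ell^0_1\rangle=2(1+4^{-n}\vartheta)\leq2.02$, and $\ell_L\leq\ell_1$ for $L\geq1$.
\item Both tones in $\bar\delta$, with $\tau=\tau_1$. Then $\langle\ell^0_{0.6}\rangle=2\cdot0.6^2(1+\vartheta)\leq2.02\cdot0.6^2$, and $\ell_L\leq\ell_{0.6}$ for $L\leq0.6$.
\end{itemize}

\emph{Step 5: balancing the two minima.} Note that $0.99/\sqrt{2.02}>0.69=0.6\cdot1.15$. For small $d$ and all $\tau$, \eqref{eq:upper} and~\eqref{eq:lower} give
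\begin{equation}\label{eq:barrier}
G(1)\leq1.1M_1<1.15M_1\leq G(0.6).
\end{equation}
Let $G_-(\tau)$ and $G_+(\tau)$ be the minima of $G$ over $L\leq0.6$ and over $L\geq0.6$. The bound~\eqref{eq:upper} with $\omega=2$ and $L=\frac12$ reads $G(\frac12)\leq2\tau M_2+o(1)$. Together with Step~4, we get
\begin{gather*}
G_-(\tau_0)\leq0.6M_1<0.69M_1\leq G_+(\tau_0),\\
G_+(\tau_1)\leq1.1M_1<1.15M_1\leq G_-(\tau_1).
\end{gather*}

Now fix $d$. By Theorem~\ref{thm:converse}, $G$ is continuous in $(L,\tau)$. By Theorem~\ref{thm:all}(a), its sublevel sets are compact in $(0,\infty)\times[\tau_0,\tau_1]$. So $G_-$ and $G_+$ are continuous, and they agree at some $\tau$. For this $\tau$ the global minimum is attained on both sides of $0.6$, and by~\eqref{eq:barrier} it is not attained at $0.6$.\hfill$\blacksquare$

\section{Conclusions}\label{sec:concl}
For stabilizing gains and $p\geq p_0$, the exact homogeneous $\mathcal L_p$-gain of a continuous homogeneous differentiator of any order has an optimal scaling. For $d\neq0$ it also has an optimal gain vector. Outside these conditions on stability and $p$, the gain is infinite. For $p>p_0$, the estimates of Assumption~\ref{ass:SF} can be minimized globally by a local search, and suitable storage functions make the result optimal up to any tolerance.

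The exact gain can have two separated optimal scalings. Our example needs a large dimension, and we do not decide whether the exact optimal scaling is unique for $n=2$ and $d\neq0$. The storage functions of Theorem~\ref{thm:converse} are not given in closed form, so their efficient computation also remains to be studied.

\end{document}
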